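\documentclass[10pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\D}{\mathcal D}
\newcommand{\Ms}{\mathcal M_S}
\newcommand{\Eb}{E_{\mathrm b}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\cc}{\mathsf c}
\newcommand{\sn}{\mathsf s}

\title[Exact time scales for a boundary-memory beam]{Exact Time Scales and Limiting Decay Profiles for a Truncated Boundary-Memory Beam and Its Galerkin Approximation on Uniform Meshes}
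\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an Euler--Bernoulli beam with boundary memory kernel $b(1+t)^{-p}$, $p>1$, whose history is cut at length $S$, together with its Hermite--$\mathbb P_1$ approximation. The boundary coefficients satisfy only the structural conditions that give dissipativity, and the distributed damping $\zeta$ may vanish. The continuous semigroup decays on the time scale $S$. For fine uniform beam meshes of size $h_x$ and history meshes of size $h\le S/32$, the optimal Galerkin time scale is comparable to $S+(\zeta+\nu+h_x^2)^{-1}$. Here $\nu h_x^4$ is an optional numerical viscosity, and $\zeta,\nu\ge0$ are bounded. Mesh-uniform exponential stability therefore fails for $\zeta=\nu=0$, which answers a question of Bomisso. We also find the limit of the semigroup norm at time $\theta(1+S)$ as $S\to\infty$. It is $(1-\theta)_+^{(p+1)/2}$ for the continuous system. It is $e^{-(p+1)\theta/2}$ for the Galerkin system, provided that both meshes are uniform, $h/S\to0$ and $S(\zeta+\nu+h_x^2)\to\infty$. These profiles give the exact leading constants of the optimal decay rates, and the two constants are different.
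\end{abstract}

\maketitle

\section{Introduction}

In the framework of Dafermos \cite{Dafermos}, the past of a system with memory is carried by a transport equation in a weighted space. A computation retains only a finite part $(0,S)$ of this history and discretizes both the history and the elastic body. For a polynomial kernel the decay rate of the resulting system degenerates as $S$ grows. It may also degenerate as the meshes are refined.

Bomisso \cite{Bomisso} studied this problem for a cantilever beam with boundary memory and kernel $b(1+t)^{-p}$, using cubic Hermite elements for the beam and $\mathbb P_1$ elements for the history. Let $\omega_S(M)$ be the best exponent in a semigroup bound $Me^{-\omega t}$. The main result there, \cite[Theorem~3.14]{Bomisso}, is
\begin{equation}\label{eq:known}
 \frac{c}{1+S}\le\omega_S(M)\le\frac{C\log(2M)}{S}
\end{equation}
for $M\ge\sqrt3$ and large $S$, uniformly in the beam mesh and in history meshes of small step. It requires a distributed damping $\zeta>0$ and a positive definite boundary damping matrix. Pure tip-velocity feedback is added in \cite[Corollary~3.16]{Bomisso}. For $\zeta=0$, only the continuous generator is treated, under the restriction $\delta^{(3)}L\le2$ on the rotational spring \cite[Theorem~3.15]{Bomisso}. Mesh uniformity for $\zeta=0$ is left open, with a conditional obstruction in \cite[Proposition~B.1]{Bomisso}.

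Without memory, exponential stabilization of the beam by tip feedback goes back to Chen, Delfour, Krall and Payre \cite{CDKP}. The loss of uniform stability or observability after discretization was found for waves by Banks, Ito and Wang \cite{BIW} and by Infante and Zuazua \cite{InfanteZuazua}, and for a finite-difference beam by Le\'on and Zuazua \cite{LeonZuazua}. Ayd\i n \cite{Aydin} characterizes uniform observability for a class of one-dimensional wave schemes through the transfer matrix of one cell and its band edges. Numerical viscosity is a standard remedy \cite{RTT,ANVW}. For complete histories and weighted data, the coupled semigroup is compared with the history translation, up to multiplicative constants, in \cite{BomissoTransfer}.

We improve \eqref{eq:known} in two directions, assuming only the structural conditions \eqref{eq:structural}. First, we settle the case $\zeta=0$. The continuous time scale is $S$ for every admissible choice of coefficients. For fine uniform beam meshes of size $h_x$ and history meshes of size $h\le S/32$, Theorem~\ref{thm:time-scale} gives, for each $M>1$,
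\[
 \omega_S(M)\asymp\min\{S^{-1},\ \zeta+\nu+h_x^2\}.
\]
Here $\nu h_x^4$ is a numerical viscosity, $\zeta$ and $\nu$ range over a bounded interval, and $\nu=0$ is the scheme of \cite{Bomisso}. The open question thus has a negative answer. For $\zeta=\nu=0$ these meshes retain the time scale $S$ exactly when $Sh_x^2$ is bounded below. On arbitrary beam meshes, with $\zeta>0$ and $\nu=0$, the time scale is at most of order $S+\zeta^{-1}$.

Second, we replace the constants in \eqref{eq:known} by exact limits. Theorems~\ref{thm:profile-continuous} and~\ref{thm:profile-discrete} identify the rescaled semigroup norms as $S\to\infty$. They imply
\[
 S\omega_S(M)\to\frac{p+1}{2}\,y_M,\quad\text{with}\quad
 y_M>1\ \text{ and }\ y_M-1-\log y_M=\frac{2\log M}{p+1},
\]
for the continuous generator. For the Galerkin generator the limit is $(p+1)/2$ for every $M>1$, provided that the history mesh is uniform with $h=o(S)$ and that the beam contribution to the above time scales is $o(S)$.

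The main tool is an explicit analysis of the $4\times4$ transfer matrix of the Hermite element, valid across its pass bands, stop bands and band edges. We also use Wei's form of the Gearhart--Pr\"uss theorem \cite{Wei} and the cancellation of the memory moment by two profiles from \cite[Lemma~3.3]{Bomisso}. Section~\ref{sec:model} fixes the setting. Section~\ref{sec:beam} estimates the beam component of the resolvent. Section~\ref{sec:decay} derives the time scales and the profiles. Appendix~\ref{app:mesh} shows that the law $h_x^2$ does not extend to quasi-uniform meshes.

\section{The truncated beam and its approximation}
\label{sec:model}

\subsection{The model and the Galerkin scheme}

Let $L,b>0$, $p>1$ and $S>2$. Put
\[
 m(s)=pb(1+s)^{-p-1},\qquad \alpha=\frac{p+1}{2},\qquad
 \Ms=L^2((0,S),m\,ds)\quad\text{and}\quad J_Sz=\int_0^Smz\,ds.
\]
The truncated system is
\begin{equation}\label{eq:system}
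 \begin{cases}
 w_{tt}+w_{xxxx}+\zeta w_t=0, & 0<x<L,\\
 w=w_x=0, & x=0,\\
 w_{xx}+\delta^{(1)}w_t+\delta^{(2)}w_{xt}+\delta^{(3)}w_x=0, & x=L,\\
 w_{xxx}=\gamma(w_t+J_Sz), & x=L,\\
 z_t+z_s=w_t(L,t),\quad z(t,0)=0, & 0<s<S.
 \end{cases}
\end{equation}
All results assume the structural conditions of \cite{Bomisso}:
\begin{equation}\label{eq:structural}
 \gamma>0,\qquad \zeta,\delta^{(1)},\delta^{(3)}\ge0\quad\text{and}\quad
 \delta^{(2)}\ge\gamma\varrho^2,\quad\text{with}\quad\varrho=\frac{\delta^{(1)}}{2\gamma}.
\end{equation}
For functions on $(0,L)$, the symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to the complex space $L^2(0,L)$. On $H_E^2=\{w\in H^2(0,L):w(0)=w'(0)=0\}$ we use the forms
\begin{align*}
 a_0(w,\phi)&=(w'',\phi'')+\delta^{(3)}w'(L)\overline{\phi'(L)},\\
 d(v,\phi)&=\gamma v(L)\overline{\phi(L)}+\bigl(\delta^{(1)}v(L)+\delta^{(2)}v'(L)\bigr)\overline{\phi'(L)}.
\end{align*}
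A state $U=(w,v,z)\in H_E^2\times L^2(0,L)\times\Ms$ has the norm
\[
 \|U\|^2=\Eb(U)+\gamma\|z\|_{\Ms}^2,\quad\text{with}\quad \Eb(U)=\|w\|_{a_0}^2+\|v\|^2.
\]
The continuous generator is $\A_SU=(v,-w^{(4)}-\zeta v,v(L)-z')$. Its domain consists of the states with $w\in H^4(0,L)$, $v\in H_E^2$ and $z\in H^1(0,S)$ that satisfy the boundary conditions of \eqref{eq:system} with $w_t=v$. It generates a contraction semigroup \cite[Proposition~3.1]{Bomisso}.

Take a beam mesh $0=x_0<\dots<x_N=L$ and a history mesh $0=s_0<\dots<s_n=S$, with largest steps $h_x$ and $h$. Let $V_{h_x}\subset H_E^2$ be the space of $C^1$ piecewise cubics. Let $V_h^s$ be the space of continuous piecewise affine functions vanishing at $s=0$, and let $P_h^m$ be the orthogonal projection of $\Ms$ onto it. On $V_{h_x}\times V_{h_x}\times V_h^s$ we set
\[
 \A_S^{h_x,h}(w,v,z)=\bigl(v,\,a,\,P_h^m(v(L)-z')\bigr),
\]
where $a\in V_{h_x}$ satisfies, for all $\phi\in V_{h_x}$,
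\begin{equation}\label{eq:scheme}
 (a,\phi)+a_0(w,\phi)+\zeta(v,\phi)+\nu h_x^4(v'',\phi'')+d(v,\phi)+\gamma J_Sz\,\overline{\phi(L)}=0.
\end{equation}
The second component of $\A_SU$ satisfies the same identity on $H_E^2$ with $\nu=0$.

Fix $K>0$ and let $\zeta,\nu\in[0,K]$. Constants $c,C>0$ depend only on $L,b,p,\gamma,\delta^{(1)},\delta^{(2)},\delta^{(3)}$ and $K$. So does a threshold $N_0$, which is increased finitely many times below. We treat three cases, each with its own beam time $\tau$:
\begin{itemize}
 \item[(C)] $\A=\A_S$, $\nu=0$, and $\tau=1$.
 \item[(U)] $\A=\A_S^{h_x,h}$ on a uniform beam mesh with $N\ge N_0$, and $\tau=(\zeta+\nu+h_x^2)^{-1}$.
 \item[(A)] $\A=\A_S^{h_x,h}$ on an arbitrary beam mesh with $\zeta>0$ and $\nu=0$, and $\tau=\zeta^{-1}$.
\end{itemize}
In all cases $\tau\ge c$. The history mesh is arbitrary unless stated otherwise. In case (U) we have the inverse inequality
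\begin{equation}\label{eq:inverse}
 \|\phi\|_{a_0}\le C_Ih_x^{-2}\|\phi\|,\quad\text{for all }\phi\in V_{h_x}.
\end{equation}

\subsection{Dissipation and the resolvent equation}

Let $\D=\D(U)=-\Real\langle\A U,U\rangle$. The choice $\phi=v$ in \eqref{eq:scheme} and an integration by parts in $s$ give
\begin{align*}
 \D={}&\zeta\|v\|^2+\nu h_x^4\|v''\|^2+\gamma|v(L)+\varrho v'(L)|^2+(\delta^{(2)}-\gamma\varrho^2)|v'(L)|^2\\
 &+\frac\gamma2m(S)|z(S)|^2+\gamma\alpha\int_0^S\frac{m(s)}{1+s}|z(s)|^2\,ds.
\end{align*}
Every term is nonnegative. Since $p>1$, the function $(1+s)m(s)$ is integrable on $(0,\infty)$. The last term and the Cauchy--Schwarz inequality therefore yield
\begin{equation}\label{eq:memory}
 \gamma\|z\|_{\Ms}^2\le\frac{1+S}{\alpha}\,\D\quad\text{and}\quad |J_Sz|^2\le C\D.
\end{equation}
The second bound contains no factor $S$. This allows us to estimate the beam independently of the history.

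Let $U=(w,v,z)\in D(\A)$ and $\beta\in\R$, and write
\begin{equation}\label{eq:resolvent}
 (i\beta-\A)U=F=(f,g,\vartheta)\quad\text{and}\quad R=\|F\|+\D^{1/2}.
\end{equation}
The coefficients are real, so we may assume $\beta\ge0$. The first two components of \eqref{eq:resolvent} read
\begin{equation}\label{eq:reduced}
 v=i\beta w-f\quad\text{and}\quad
 i\beta(v,\phi)+a_0(w,\phi)+d(v,\phi)+\gamma J_Sz\,\overline{\phi(L)}=(\tilde g,\phi).
\end{equation}
Here $\tilde g=g-\zeta v-g_\nu$, where $g_\nu\in V_{h_x}$ is defined by $(g_\nu,\phi)=\nu h_x^4(v'',\phi'')$ in case (U), and $g_\nu=0$ otherwise. By \eqref{eq:inverse}, $\|g_\nu\|\le C(\nu\D)^{1/2}$. Hence $\|\tilde g\|\le CR$.

\begin{lemma}[Equipartition]\label{lem:equipartition}
In all three cases, $\bigl|\,\|w\|_{a_0}-\|v\|\,\bigr|\le CR$.
\end{lemma}

\begin{proof}
Take $\phi=w$ in \eqref{eq:reduced}. We have $i\beta(v,w)=-\|v\|^2-(v,f)$ and
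\[
 d(v,w)=\gamma v(L)\overline{w(L)}+(\delta^{(2)}-\varrho\delta^{(1)})v'(L)\overline{w'(L)}
 +\delta^{(1)}\bigl(v(L)+\varrho v'(L)\bigr)\overline{w'(L)}.
\]
Since $v=i\beta w-f$, replacing $v$ by $-f$ does not change the real parts of the first two terms. Thus $|\Real d(v,w)|\le CR\|w\|_{a_0}$. With \eqref{eq:memory}, the real part of the equation gives $|\|w\|_{a_0}^2-\|v\|^2|\le CR(\|w\|_{a_0}+\|v\|)$.
\end{proof}

\begin{lemma}[Bounded frequencies]\label{lem:low}
Fix $\beta_0>0$. In cases \textup{(C)} and \textup{(U)}, $\Eb(U)\le CR^2$ for $0\le\beta\le\beta_0$, where $C$ and $N_0$ may also depend on $\beta_0$.
\end{lemma}

\begin{proof}
Otherwise there are solutions of \eqref{eq:reduced} with $\Eb(U_j)=1$, $R_j\to0$ and $\beta_j\to\beta$, either all in case (C) or on meshes with $h_x\to0$. Along a subsequence, $w_j\to w$ weakly in $H_E^2$ and strongly in $C^1([0,L])$. Then $v_j\to i\beta w$ in $C^1([0,L])$. Approximating test functions in $H^2_E$ by Hermite functions, we obtain
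\[
 a_0(w,\phi)-\beta^2(w,\phi)+i\beta d(w,\phi)=0\quad\text{for all }\phi\in H_E^2,
 \qquad \beta\bigl(w(L)+\varrho w'(L)\bigr)=0.
\]
If $\beta=0$, then $w=0$. Let $\beta=k^2>0$. Then $w$ is a combination of $\cosh kx-\cos kx$ and $\sinh kx-\sin kx$. Both functions and their first derivatives are positive at $L$. The condition $w(L)+\varrho w'(L)=0$ therefore makes $w$ a multiple of a real function, and we may take $w$ real. Real and imaginary parts of the natural boundary conditions give
\[
 w(L)=w'''(L)=0\quad\text{and}\quad w''(L)=-\delta^{(3)}w'(L).
\]
So $w(L-x)$ is a multiple of the solution of $y^{(4)}=k^4y$ with Cauchy data $(0,1,\delta^{(3)},0)$. That solution has nonnegative Taylor coefficients and is positive at $L$. As $w(0)=0$, we again get $w=0$.

Hence $\|v_j\|\to0$, and Lemma~\ref{lem:equipartition} contradicts $\Eb(U_j)=1$.
\end{proof}

\section{Propagation along the beam}
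\label{sec:beam}

In this section the beam mesh is uniform, $\beta=k^2$ with $k\ge1$, and $\varepsilon=kh_x$. Let $\Pi$ be the $L^2$ projection onto the discontinuous piecewise affine functions. In case (C) we put $\Pi=I$. We shall rewrite \eqref{eq:reduced} as
\begin{equation}\label{eq:first-order}
 Y'=k\,(Y_2,\Pi Y_3,Y_4,Y_1)+G,\quad\text{with}\quad Y\in W^{1,1}(0,L;\C^4).
\end{equation}
We fix $\varepsilon_1=\max\{8,\sqrt{2C_I}\}$.

\subsection{The transfer matrix of the Hermite element}

Let $G=0$ and rescale one cell to $[0,1]$. In the rescaled variable,
\begin{equation}\label{eq:coordinates}
 (u,u',\sigma,\sigma')=(Y_1,\varepsilon Y_2,\varepsilon^2Y_3,\varepsilon^3Y_4)
\end{equation}
satisfies $u''=\Pi\sigma$ and $\sigma''=\varepsilon^4u$. Hence $u$ is a cubic, and
\begin{equation}\label{eq:cell-weak}
 \int_0^1(u''\phi''-\varepsilon^4u\phi)=\bigl[\sigma\phi'-\sigma'\phi\bigr]_0^1,\quad\text{for all }\phi\in\mathbb P_3.
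\end{equation}
Put $\mu=\varepsilon^4/420$, $\mathbf u=(u,u')^\top$ and $\mathbf p=(-\sigma',\sigma)^\top$. With the usual Hermite stiffness and mass matrices, \eqref{eq:cell-weak} becomes
\begin{equation}\label{eq:cell-matrix}
 \begin{pmatrix}
 a_1&a_2&-b_1&b_2\\ a_2&a_3&-b_2&b_3\\ -b_1&-b_2&a_1&-a_2\\ b_2&b_3&-a_2&a_3
 \end{pmatrix}
 \begin{pmatrix}\mathbf u(0)\\ \mathbf u(1)\end{pmatrix}
 =\begin{pmatrix}-\mathbf p(0)\\ \mathbf p(1)\end{pmatrix},
 \qquad
 \begin{aligned}
 a_1&=12-156\mu,& b_1&=12+54\mu,\\
 a_2&=6-22\mu,& b_2&=6+13\mu,\\
 a_3&=4-4\mu,& b_3&=2+3\mu.
 \end{aligned}
\end{equation}
The off-diagonal blocks have determinant $b_2^2-b_1b_3=12+12\mu+7\mu^2>0$. Thus \eqref{eq:cell-matrix} determines $(\mathbf u,\mathbf p)$ at either end of the cell from its value at the other end.

We introduce the cyclic matrix and the bilinear form
\[
 \mathsf EY=(Y_2,Y_3,Y_4,Y_1)\quad\text{and}\quad
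 \Omega(Y,Z)=Y_1Z_4-Y_2Z_3+Y_3Z_2-Y_4Z_1.
\]

\begin{lemma}[One cell]\label{lem:cell}
Let $0<\varepsilon\le\varepsilon_1$. On $I_j=[x_j,x_{j+1}]$, equation \eqref{eq:first-order} has a unique solution for each value of $Y(x_j)$, and
\begin{gather}
 \sup_{I_j}|Y|\le C\bigl(|Y(x_j)|+\|G\|_{L^1(I_j)}\bigr),\label{eq:cell-sup}\\
 Y(x_{j+1})=TY(x_j)+\varphi_j,\quad\text{with}\quad|\varphi_j|\le C\|G\|_{L^1(I_j)}.\label{eq:recurrence}
\end{gather}
The real invertible matrix $T=T(\varepsilon)$ is continuous in $\varepsilon$, preserves $\Omega$, and equals $I+\varepsilon\mathsf E+O(\varepsilon^2)$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
On the rescaled cell the equation is $(I-\varepsilon\mathcal K)Y=Y(x_j)+\widetilde G$, where
\[
 \mathcal KY(t)=\int_0^t(Y_2,\Pi Y_3,Y_4,Y_1)\quad\text{and}\quad\sup|\widetilde G|\le\|G\|_{L^1(I_j)}.
\]
The operator $\mathcal K$ is compact on $C([0,1];\C^4)$. An element of the kernel of $I-\varepsilon\mathcal K$ is a homogeneous solution vanishing at $0$. By \eqref{eq:cell-matrix} it has $\mathbf u(1)=0$, so $u=0$ and then $\sigma=0$. Thus $(I-\varepsilon\mathcal K)^{-1}$ exists and is continuous on $[0,\varepsilon_1]$. This gives \eqref{eq:cell-sup} and \eqref{eq:recurrence}, with $T$ described by \eqref{eq:cell-matrix}. The expansion follows from the Neumann series, because $\Pi$ fixes constants. For two homogeneous solutions, $\Omega(Y,Z)'=k(Y_3\Pi Z_3-Z_3\Pi Y_3)$, which has zero integral over the cell.
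\end{proof}

For $\xi\ne0$, put $\cc=\cc(\xi)=(\xi+\xi^{-1})/2$ and $\sn=(\xi-\xi^{-1})/2$. Insert $\mathbf u(1)=\xi\mathbf u(0)$ and $\mathbf p(1)=\xi\mathbf p(0)$ in \eqref{eq:cell-matrix}, divide the last two rows by $\xi$, and form their sum and difference with the first two. In the coordinates \eqref{eq:coordinates}, the equation $TY=\xi Y$ is then equivalent to
\begin{gather}
 (a_1-b_1\cc)u+b_2\sn u'=0,\qquad -b_2\sn u+(a_3+b_3\cc)u'=0,\label{eq:symbol}\\
 \sigma=(b_2\cc-a_2)u-b_3\sn u',\qquad \sigma'=-b_1\sn u+(a_2+b_2\cc)u'.\label{eq:fluxes}
\end{gather}
The determinant of \eqref{eq:symbol} is $P(\cc)=P_2\cc^2-2P_1\cc+P_0$, where
\[
 P_2=12+12\mu+7\mu^2,\qquad P_1=12+222\mu+126\mu^2\quad\text{and}\quad P_0=12-828\mu+455\mu^2.
\]
Expansion gives
\begin{gather*}
 P_1^2-P_0P_2=15120\mu+56700\mu^2+56280\mu^3+12691\mu^4,\\
 P(1)=210\mu(\mu-6)\quad\text{and}\quad P(-1)=6(17\mu-4)(7\mu-2).
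\end{gather*}
For $\mu>0$, the polynomial $P$ therefore has two real roots $\cc_-<\cc_+$, and $\cc_+>P_1/P_2>1$. Choose $r$ and $\eta$ with
\[
 r>1,\quad \cc(r)=\cc_+\qquad\text{and}\qquad |\eta|\le1,\quad\cc(\eta)=\cc_-.
\]
The characteristic polynomial of $T$ has the roots $r,r^{-1},\eta,\eta^{-1}$. They are distinct except at the band edges $\mu=4/17$, $2/7$ and $6$, where the assertion follows by continuity.

The matrix in \eqref{eq:symbol} never vanishes. Indeed, $\sn=0$ forces $\cc=\pm1$, while $a_1-b_1=-210\mu\ne0$, and $a_1+b_1=24-102\mu$ and $a_3-b_3=2-7\mu$ have no common zero. Each eigenspace of $T$ is thus a line, which depends continuously on the pair $(\varepsilon,\xi)$.

The next lemma contains the two nondegeneracy properties needed at the ends of the beam.

\begin{lemma}[Eigenvectors]\label{lem:eigenvectors}
Let $0<\varepsilon\le\varepsilon_1$.
\begin{itemize}
 \item[(i)] The eigenvalue $r$ satisfies $r\ge e^{c\varepsilon}$ and has a real unit eigenvector $\mathbf e$ with $\mathbf e_2\ge c$ and $\mathbf e_3\ge c$.
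 \item[(ii)] The sum $\mathcal S$ of the eigenspaces for $r^{-1}$ and $\eta$ meets the plane $\{Y_1=Y_2=0\}$ only at $0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $a_3+b_3\cc_+>0$. This is clear for $\mu\le1$. For $\mu\ge1$ it follows from $\cc_+>P_1/P_2\ge2$. Take $u=a_3+b_3\cc_+$ and $u'=b_2\sn>0$. Then \eqref{eq:fluxes} gives
\[
 \sigma=(12+54\mu+14\mu^2)\cc_+-12+156\mu-49\mu^2\ge P_1-12+156\mu-49\mu^2=378\mu+77\mu^2>0.
\]
As $\varepsilon\to0$, the matrix $(T-I)/\varepsilon$ tends to $\mathsf E$, whose eigenvalues $\lambda\in\{\pm1,\pm i\}$ are simple, with eigenvectors $(1,\lambda,\lambda^2,\lambda^3)$. Hence $(r-1)/\varepsilon\to1$ and $\mathbf e\to\frac12(1,1,1,1)$. The uniform bounds follow by continuity on $[0,\varepsilon_1]$.

(ii) By the second equation in \eqref{eq:symbol}, an eigenvector for $r^{-1}$ has $(u,u')=(1,t)$ with $t<0$. If (ii) fails, the same pair solves \eqref{eq:symbol} for $\xi=\eta$. Subtracting the two systems gives
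\[
 b_1\Delta\cc=b_2t\,\Delta\sn\quad\text{and}\quad b_2\Delta\sn=b_3t\,\Delta\cc,\quad\text{with}\quad\Delta\cc=\cc_+-\cc_-\ne0.
\]
So $t^2=b_1/b_3$. The first equation of \eqref{eq:symbol} plus $t$ times the second then gives $a_1+a_3t^2=0$, that is,
\[
 0=a_1b_3+a_3b_1=36(2-3\mu-19\mu^2).
\]
In particular $\mu<2/7$. By the second equation of \eqref{eq:symbol}, the distinct numbers $r^{-1}$ and $\eta$ are the roots of
\[
 (b_3t-b_2)\xi^2+2a_3t\,\xi+b_3t+b_2.
\]
This real polynomial has a negative leading coefficient and takes the value $2t(7\mu-2)>0$ at $\xi=-1$. It therefore has a root less than $-1$, which is impossible.
\end{proof}

\begin{lemma}[Propagation from the tip]\label{lem:propagation}
There is $\varepsilon_0\in(0,\varepsilon_1)$ with the following property. Let $\varepsilon\le\varepsilon_1$, let $Y$ solve \eqref{eq:first-order} with $Y_1(0)=Y_2(0)=0$, and put $\Lambda=|Y(L)|+\|G\|_{L^1}$. Then
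\begin{gather}
 \sup_{[0,L]}|Y|\le
 \begin{cases}C\Lambda,&\varepsilon\le\varepsilon_0,\\ CN\Lambda,&\varepsilon_0<\varepsilon\le\varepsilon_1,\end{cases}
 \label{eq:propagation}\\
 |\Omega(Y(L),\mathbf e)|\le C\bigl(k^{-1}|Y(L)|+\|G\|_{L^1}\bigr).\label{eq:constraint}
\end{gather}
For $\Pi=I$, the bound $\sup|Y|\le C\Lambda$ and \eqref{eq:constraint} hold for all $k\ge1$, with $\mathbf e=\frac12(1,1,1,1)$.
\end{lemma}

\begin{proof}
\emph{Splitting.} Write $\C^4=\mathcal S\oplus\mathcal U$ and $Y=Y^{\rm s}+Y^{\rm u}$. Here $\mathcal U$ is the sum of the other two eigenspaces if $\varepsilon\le\varepsilon_0$, and $\mathcal U=\mathcal S^\perp$ otherwise. Then
\[
 T=\begin{pmatrix}T_{\rm s}&T_{\rm c}\\0&T_{\rm u}\end{pmatrix},
\]
with $T_{\rm c}=0$ for $\varepsilon\le\varepsilon_0$. Both $T_{\rm s}$ and $T_{\rm u}^{-1}$ have the eigenvalues $r^{-1}$ and $\eta$. We claim that the two projections are uniformly bounded and that
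\begin{equation}\label{eq:splitting}
 \|T_{\rm s}^j\|+\|T_{\rm u}^{-j}\|\le C\quad(j\ge0),\qquad
 |Y|\le C|Y^{\rm u}|\quad\text{if }Y_1=Y_2=0.
\end{equation}
For $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small, this follows from the convergence of the eigenbasis of $T$ to that of $\mathsf E$, since $(1,-1)$ and $(1,\pm i)$ are independent. For $\varepsilon_0\le\varepsilon\le\varepsilon_1$, the admissible pairs $(\varepsilon,\eta)$ form a compact set on which $\eta\ne r^{-1}$ and $\mathcal S$ is continuous. The second bound then follows from Lemma~\ref{lem:eigenvectors}(ii). The first follows from
\[
 H^j=\frac{\eta^j(H-r^{-1})-r^{-j}(H-\eta)}{\eta-r^{-1}},\quad\text{for }H=T_{\rm s}\text{ and }H=T_{\rm u}^{-1}.
\]

\emph{Summation.} Solving the $\mathcal U$ component of \eqref{eq:recurrence} backward from $L$ gives $|Y^{\rm u}(x_j)|\le C\Lambda$ for all $j$. By \eqref{eq:splitting}, $|Y(0)|\le C\Lambda$. Solving the $\mathcal S$ component forward gives $|Y^{\rm s}(x_j)|\le C(1+N\|T_{\rm c}\|)\Lambda$. With \eqref{eq:cell-sup}, this proves \eqref{eq:propagation}.

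Since $T$ preserves $\Omega$, we have $\Omega(TY,\mathbf e)=r^{-1}\Omega(Y,\mathbf e)$. Hence
\[
 |\Omega(Y(L),\mathbf e)|\le Cr^{-N}|Y(0)|+C\|G\|_{L^1}.
\]
As $r^{-N}\le e^{-ckL}\le C/k$, we obtain \eqref{eq:constraint}.

For $\Pi=I$, take an auxiliary uniform partition with $\varepsilon\le\varepsilon_0$. The same argument applies with $T=e^{\varepsilon\mathsf E}$.
\end{proof}

\subsection{The beam component of the resolvent}

Let $U$ satisfy \eqref{eq:resolvent} with $\beta=k^2\ge1$. Define a bending moment $\Sigma\in H^2(0,L)$ by
\begin{equation}\label{eq:moment}
 \begin{gathered}
 \Sigma''=\tilde g-i\beta v,\qquad \Sigma'(L)=\gamma\bigl(v(L)+J_Sz\bigr),\\
 \Sigma(L)=-\delta^{(1)}v(L)-\delta^{(2)}v'(L)-\delta^{(3)}w'(L).
 \end{gathered}
\end{equation}
After two integrations by parts, \eqref{eq:reduced} becomes $(w''-\Sigma,\phi'')=0$. The functions $\phi''$ fill the range of $\Pi$, so $w''=\Pi\Sigma$. Since $-iv=\beta w+if$, the vector
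\begin{equation}\label{eq:Y}
 Y=\bigl(-iv,\,-iv'/k,\,\Sigma,\,\Sigma'/k\bigr)
\end{equation}
solves \eqref{eq:first-order} with $G=k^{-1}(0,if'',0,\tilde g)$. Moreover $Y_1(0)=Y_2(0)=0$ and $\|G\|_{L^1}\le CR/k$.

\begin{lemma}[Cauchy data at the tip]\label{lem:tip}
There is $k_0\ge1$ such that
\[
 |Y(L)|\le C\bigl(\D^{1/2}+R/k\bigr),\quad\text{for }k\ge k_0,
\]
in case \textup{(C)}, and in case \textup{(U)} if $\varepsilon\le\varepsilon_1$.
\end{lemma}

\begin{proof}
All functions are evaluated at $L$. Put $\Xi=\D^{1/2}+(R+|Y|)/k$. From $w'=(v'+f')/(i\beta)$, \eqref{eq:memory}, \eqref{eq:moment} and \eqref{eq:constraint}, we get $|w'|+|Y_4|+|\Omega(Y,\mathbf e)|\le C\Xi$. Therefore
\begin{equation}\label{eq:three}
 |\mathbf e_4Y_1-\mathbf e_3Y_2+\mathbf e_2Y_3|\le C\Xi.
\end{equation}

Suppose that $\delta^{(2)}>\gamma\varrho^2$ or $\delta^{(2)}=0$. In the latter case $\varrho=0$. In both cases $|v|+\delta^{(2)}|v'|\le C\D^{1/2}$, so $|Y_1|+|Y_3|\le C\Xi$. Since $\mathbf e_3\ge c$, \eqref{eq:three} gives $|Y_2|\le C\Xi$.

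Suppose that $\delta^{(2)}=\gamma\varrho^2>0$. Then $|Y_1+\varrho kY_2|\le C\D^{1/2}$, so $|Y_2|\le C\Xi$. Furthermore
\[
 Y_3=-\gamma\varrho v-\gamma\varrho(v+\varrho v')-\delta^{(3)}w'=-i\gamma\varrho Y_1+O(\Xi).
\]
Now \eqref{eq:three} gives $|\mathbf e_4-i\gamma\varrho\mathbf e_2|\,|Y_1|\le C\Xi$. As $\mathbf e$ is real and $\mathbf e_2\ge c$, we find $|Y_1|+|Y_3|\le C\Xi$.

In all cases $|Y|\le C\Xi$. For large $k$, the term $C|Y|/k$ is absorbed on the left.
\end{proof}

\begin{proposition}[Beam energy and dissipation]\label{prop:beam}
In cases \textup{(C)}, \textup{(U)} and \textup{(A)},
\begin{equation}\label{eq:beam}
 \Eb(U)\le C\bigl(\tau\D(U)+\|(i\beta-\A)U\|^2\bigr),\quad\text{for all }U\in D(\A)\text{ and }\beta\in\R.
\end{equation}
\end{proposition}

\begin{proof}
Since $\tau\ge c$, it suffices to prove $\Eb\le C(\tau\D+R^2)$. Lemma~\ref{lem:equipartition} and $\zeta\|v\|^2\le\D$ give
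\begin{equation}\label{eq:zeta}
 \zeta\Eb\le C(\D+\zeta R^2).
\end{equation}
This settles case (A). In the other cases, Lemma~\ref{lem:low} covers $\beta\le k_0^2$. Let $k\ge k_0$.

\emph{Resolved frequencies.} In case (C), and in case (U) with $\varepsilon\le\varepsilon_0$, Lemmas~\ref{lem:propagation} and~\ref{lem:tip} give $\|v\|\le CR$. Hence $\Eb\le CR^2$ by Lemma~\ref{lem:equipartition}.

\emph{Very high frequencies.} If $\varepsilon\ge\varepsilon_1$, then $i\beta w=v+f$ and \eqref{eq:inverse} give $\|w\|_{a_0}\le\frac12\|v\|+R$. Again $\Eb\le CR^2$.

\emph{Frequencies of order $h_x^{-2}$.} Let $\varepsilon_0<\varepsilon<\varepsilon_1$. Since $N/k=L/\varepsilon\le C$, Lemmas~\ref{lem:propagation} and~\ref{lem:tip} give $\|v\|\le C(h_x^{-1}\D^{1/2}+R)$. From $i\beta w=v+f$ we also get $\|w\|_{a_0}\le Ch_x^2\|v''\|+R$. By Lemma~\ref{lem:equipartition},
\[
 h_x^2\Eb\le C(\D+h_x^2R^2)\quad\text{and}\quad\nu\Eb\le C(\D+\nu R^2).
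\]
Add these inequalities to \eqref{eq:zeta} and multiply by $\tau$.
\end{proof}

\subsection{Modes at the upper band edge}

We now construct modes that show that the loss $h_x^{-2}$ is real. For $\delta^{(2)}>0$ they have zero slope at the tip, because the angular damper is stiff at high frequency.

\begin{lemma}[Modes with small Cauchy data]\label{lem:edge}
For large $N$, there are $k$ with $7\le kh_x\le8$ and a real solution $Z$ of \eqref{eq:first-order} with $G=0$ such that $q=Z_1\in V_{h_x}$,
\begin{equation}\label{eq:edge-equation}
 (q'',\phi'')-\beta^2(q,\phi)=\beta Z_3(L)\overline{\phi'(L)},\quad\text{for all }\phi\in V_{h_x},
\end{equation}
and
\[
 \|q\|=1\quad\text{and}\quad|Z(L)|\le Ch_x.
\]
Moreover $Z_3(L)=0$ if $\delta^{(2)}=0$, and $Z_2(L)=0$ if $\delta^{(2)}>0$.
\end{lemma}

\begin{proof}
\emph{The band edge.} At $\mu=6$ we have $\varepsilon=2520^{1/4}\in(7,8)$, $\cc_-=1$ and $\cc_+=34$. By \eqref{eq:symbol} and \eqref{eq:fluxes}, eigenvectors for $\xi=1$ and $\xi=r$ are
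\begin{equation}\label{eq:edge-vectors}
 (0,\,1,\,0,\,-42)\quad\text{and}\quad\bigl(55,\,7\sqrt{1155},\,2310,\,630\sqrt{1155}\bigr),
\end{equation}
in the coordinates \eqref{eq:coordinates}. Their minors on the components $(3,4)$ and $(2,4)$ are both nonzero. At $(\cc,\mu)=(1,6)$ we have $\partial_\mu P=1260>0$ and $\partial_{\cc}P<0$. Thus $\cc_-=\cos\theta$ defines a smooth function $\mu(\theta)$ near $\theta=0$, with $\mu(0)=6$, which is strictly decreasing for small $\theta\ge0$.

\emph{Choice of the frequency.} Let $W=V_{h_x}$ if $\delta^{(2)}=0$, and $W=\{\phi\in V_{h_x}:\phi'(L)=0\}$ otherwise. Consider the eigenvalue problem $(q'',\phi'')=\beta^2(q,\phi)$ on $W$ and on the periodic Hermite space. Both spaces have codimension at most three in the Hermite space without boundary conditions. By the min--max principle, their eigenvalue counting functions differ by at most three.

For $\theta=2\pi j/N$ with $1\le j\le7$, the eigenvalue $e^{i\theta}$ of $T$ produces a periodic homogeneous solution. Summing \eqref{eq:cell-weak} over the cells shows that $420\mu(\theta)h_x^{-4}$ is a periodic eigenvalue. An interval containing these seven numbers contains an eigenvalue on $W$. So there is a real eigenfunction $q\in W$ with
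\[
 \mu=\mu(\theta)\quad\text{and}\quad 2\pi/N\le\theta\le14\pi/N.
\]
The left side of \eqref{eq:edge-equation} vanishes on $W$. It therefore equals $\beta\,t_0\overline{\phi'(L)}$ on $V_{h_x}$, with $t_0\in\R$, and $t_0=0$ if $\delta^{(2)}=0$. Define $Z_3$ by $Z_3''=\beta q$, $Z_3(L)=t_0$ and $Z_3'(L)=0$. As after \eqref{eq:moment}, $q''=\beta\Pi Z_3$. Hence $Z=(q,q'/k,Z_3,Z_3'/k)$ is a homogeneous solution. Either the components $(3,4)$ or the components $(2,4)$ of $Z(L)$ vanish.

\emph{Size of the traces.} Let $X_\pm$ and $X(\pm\theta)$ be the eigenvectors for $r^{\pm1}$ and $e^{\pm i\theta}$ whose second component is $1$. They are smooth in $\theta$ near $0$. Write
\[
 Z(x_j)=A_+r^{j-N}X_++A_-r^{-j}X_-+B_+e^{ij\theta}X(\theta)+B_-e^{-ij\theta}X(-\theta),
\]
and put $B^2=|B_+|^2+|B_-|^2$. The condition $Z_2(0)=0$ gives $|A_-|\le2B+r^{-N}|A_+|$. At the tip,
\[
 Z(L)=A_+X_++B_0X(0)+O\bigl(\theta B+r^{-N}|A_-|\bigr),\quad\text{with}\quad B_0=B_+e^{iN\theta}+B_-e^{-iN\theta}.
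\]
The two vanishing components and the nonzero minors of \eqref{eq:edge-vectors} give $|A_+|+|B_0|\le C(\theta B+r^{-N}|A_-|)$. For large $N$ it follows that
\[
 |A_+|+|A_-|\le CB\quad\text{and}\quad|Z(L)|\le CB/N.
\]
On the other hand, $\sin\theta\ge4/N$ implies
\[
 \sum_{j=0}^{N-1}|B_+e^{ij\theta}+B_-e^{-ij\theta}|^2\ge\Bigl(N-\frac1{\sin\theta}\Bigr)B^2\ge\frac34NB^2.
\]
The two geometric sequences have $\ell^2$ norm at most $CB$. Hence $\sum_j|Z_2(x_j)|^2\ge cNB^2$ for large $N$. Since $h_xq'=\varepsilon Z_2$, equivalence of norms on $\mathbb P_3$ gives $\|q\|^2\ge ch_x\sum_j|h_xq'(x_j)|^2\ge cB^2$. It remains to normalize $q$.
\end{proof}

\section{Optimal time scale and limiting profiles}
\label{sec:decay}

\subsection{The optimal time scale}

For $M>1$, set
\begin{gather*}
 \omega_S(M)=\sup\{\omega\ge0:\|e^{t\A}\|\le Me^{-\omega t}\text{ for all }t\ge0\},\\
 \Psi=\inf\{\|(i\beta-\A)U\|:\beta\in\R,\ U\in D(\A),\ \|U\|=1\}.
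\end{gather*}
Every generator of a contraction semigroup on a Hilbert space satisfies
\begin{equation}\label{eq:wei}
 1-\Psi t\le\|e^{t\A}\|\le e^{\pi/2-\Psi t},\quad\text{for all }t\ge0.
\end{equation}
The upper bound is \cite[Theorem~1.3]{Wei}. The lower bound follows from Duhamel's formula, which gives
\begin{equation}\label{eq:duhamel}
 \|e^{t\A}U-e^{\lambda t}U\|\le\|(\lambda-\A)U\|\int_0^te^{t'\Real\lambda}\,dt',\quad\text{for }\lambda\in\C.
\end{equation}

\begin{theorem}[Optimal time scale under the structural conditions]\label{thm:time-scale}
Assume \eqref{eq:structural} and $\zeta,\nu\in[0,K]$. In cases \textup{(C)}, \textup{(U)} and \textup{(A)},
\begin{equation}\label{eq:upper}
 \|e^{t\A}\|\le\exp\Bigl(\frac\pi2-\frac{p+1}{2}\,\frac{t}{S+C\tau}\Bigr),\quad\text{for all }t\ge0.
\end{equation}
In case \textup{(C)}, and in case \textup{(U)} with $h\le S/32$, we also have $\|e^{t\A}\|\ge1-Ct/(S+\tau)$ for all $t\ge0$, and
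\begin{equation}\label{eq:rate}
 \frac{c\min\{1,\log M\}}{S+\tau}\le\omega_S(M)\le\frac{C\log(2M)}{S+\tau},\quad\text{for all }M>1.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.} With the notation \eqref{eq:resolvent}, $\D=\Real\langle F,U\rangle\le\|F\|\|U\|$. Hence \eqref{eq:memory} and \eqref{eq:beam} give
\[
 \|U\|^2\le\Bigl(\frac{1+S}{\alpha}+C\tau\Bigr)\|F\|\|U\|+C\|F\|^2.
\]
Since $\tau\ge c$, it follows that $\Psi^{-1}\le(S+C\tau)/\alpha$. Now \eqref{eq:wei} gives \eqref{eq:upper}.

\emph{History obstruction.} We follow the two-profile construction of \cite{Bomisso}. Take the tent functions $(1-8|s-\bar s|/S)_+$ with $\bar s=S/2$ and $\bar s=7S/8$. For a Galerkin generator with $h\le S/32$, take their nodal interpolants. The two functions have disjoint supports in $[S/4,S]$ and slopes at most $8/S$. Each is at least $1/2$ on an interval of length $S/16$. On $[S/4,S]$ the weight varies by a factor at most $4^{p+1}$. So every linear combination $z$ satisfies $\|z'\|_{\Ms}\le CS^{-1}\|z\|_{\Ms}$. Choose $z\ne0$ with $J_Sz=0$. Then $(0,0,z)\in D(\A)$, and its image is $(0,0,-z')$ or $(0,0,-P_h^mz')$. Thus, on any beam mesh,
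\begin{equation}\label{eq:psi-history}
 \Psi\le C/S.
\end{equation}

\emph{Beam obstruction.} In case (U), take $\beta$, $q$ and $Z$ from Lemma~\ref{lem:edge}, with $N_0$ so large that $k\ge k_0$. Since $\Psi>0$ and the space is finite-dimensional, we can solve $(i\beta-\A)U=(0,q,0)$. Then $v=i\beta w$, $R=1+\D^{1/2}$ and $\D\le\|U\|$. Test \eqref{eq:reduced} with $q$ and use \eqref{eq:edge-equation}. This gives
\[
 1=\zeta(v,q)+\nu h_x^4(v'',q'')+\gamma\bigl(v(L)+J_Sz\bigr)q(L)+\mathcal B,
\]
where
\[
 \mathcal B=\begin{cases}\delta^{(3)}w'(L)q'(L)=\delta^{(3)}Y_2(L)Z_2(L),&\delta^{(2)}=0,\\ -iv'(L)Z_3(L),&\delta^{(2)}>0.\end{cases}
\]
Lemma~\ref{lem:tip} gives $|Y(L)|\le CR$. If $\delta^{(2)}>0$, the formula for $\D$ gives $|v'(L)|\le C(|v(L)|+\D^{1/2})\le CR$. By \eqref{eq:memory} and $|Z(L)|\le Ch_x$, the boundary terms are at most $Ch_xR$. Using \eqref{eq:inverse} for the viscous term, we obtain
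\[
 1\le C\bigl(\sqrt\zeta+\sqrt\nu+h_x\bigr)\D^{1/2}+Ch_x.
\]
For large $N_0$ this yields $\|U\|\ge\D\ge c\tau$. Thus, for every history mesh,
\begin{equation}\label{eq:psi-beam}
 \Psi\le C(\zeta+\nu+h_x^2).
\end{equation}

\emph{Rates.} Under the hypotheses of the second assertion, \eqref{eq:psi-history} and \eqref{eq:psi-beam} give $\Psi\le C/(S+\tau)$, and \eqref{eq:wei} gives the lower bound on the norm. At $t=1/(2\Psi)$ the norm is at least $1/2$, so
\begin{equation}\label{eq:rate-psi}
 \omega_S(M)\le2\Psi\log(2M).
\end{equation}
Conversely, the norm is at most one. Hence \eqref{eq:upper} remains true when its right side is raised to the power $\min\{1,\frac2\pi\log M\}$. This proves \eqref{eq:rate}.
\end{proof}

\begin{corollary}[Mesh uniformity]\label{cor:uniformity}
A family of generators in case \textup{(U)} satisfies $\|e^{t\A}\|\le Me^{-\omega t/(1+S)}$ with common constants $M,\omega>0$ if and only if
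\[
 \inf S(\zeta+\nu+h_x^2)>0
\]
over the family. In particular, let $\zeta=0$, fix $S$, and let $h_x\to0$. Then the semigroups are uniformly exponentially stable if and only if $\liminf\nu>0$.
\end{corollary}

\begin{proof}
Sufficiency is \eqref{eq:upper}. Necessity follows from \eqref{eq:psi-beam} and \eqref{eq:rate-psi}, which hold for all history meshes.
\end{proof}

For $\zeta=0$, no boundary coefficients satisfying \eqref{eq:structural} make the scheme of \cite{Bomisso} uniformly exponentially stable. On uniform beam meshes, the smallest order of the viscosity coefficient in \eqref{eq:scheme} that restores this property is $h_x^4$.

\subsection{The continuous profile}

We first convert Proposition~\ref{prop:beam} into an estimate in time. The cutoff and Fourier transform argument is standard in observability theory, see \cite{BurqZworski}.

\begin{lemma}[Integrated beam energy]\label{lem:integrated}
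In cases \textup{(C)}, \textup{(U)} and \textup{(A)}, every solution $U(t)=e^{t\A}U_0$ with $U_0\in D(\A)$ satisfies
\[
 \int_0^\infty\Eb(U(t))\,dt\le C\tau\|U_0\|^2.
\]
\end{lemma}

\begin{proof}
Let $W(t)=\min\{t,1\}U(t)$ for $t\ge0$ and $W(t)=0$ for $t<0$. By \eqref{eq:upper}, $W$ belongs to $L^1\cap L^2(\R;D(\A))$. Moreover $W'-\A W=\mathbf 1_{(0,1)}U$. Apply \eqref{eq:beam} to the Fourier transform $\widehat W(\beta)$ and integrate in $\beta$. Plancherel's theorem gives
\[
 \int_1^\infty\Eb(U)\,dt\le C\tau\int_0^\infty\D(U)\,dt+C\int_0^1\|U\|^2\,dt.
\]
The identity $\frac{d}{dt}\|U\|^2=-2\D(U)$ bounds both integrals on the right by $\|U_0\|^2$. It also bounds $\int_0^1\Eb(U)\,dt$.
\end{proof}

\begin{theorem}[Profile of the continuous semigroup]\label{thm:profile-continuous}
Under \eqref{eq:structural},
\[
 \sup_{t\ge0}\Bigl|\,\|e^{t\A_S}\|-\Bigl(1-\frac t{1+S}\Bigr)_+^{(p+1)/2}\Bigr|\le CS^{-1/3}.
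\]
\end{theorem}

\begin{proof}
Let $\mathcal T(t)$ be the right translation on $\Ms$ with zero inflow. It vanishes for $t\ge S$, and
\[
 \|\mathcal T(t)\|^2=\sup_{0<s<S-t}\frac{m(s+t)}{m(s)}=\Bigl(1-\frac t{1+S}\Bigr)^{2\alpha},\quad\text{for }0\le t<S.
\]
Since $\alpha>1$, the stated profile differs from $\|\mathcal T(t)\|$ by at most $1/S$ and has Lipschitz constant at most $\alpha/S$.

Let $U_0=(w_0,v_0,z_0)\in D(\A_S)$ have norm one, and put $y(t)=w(L,t)$. Integration along characteristics gives
\[
 z(t,s)-(\mathcal T(t)z_0)(s)=y(t)-y((t-s)_+).
\]
We have $\int_0^\infty|y((t-s)_+)|^2\,dt=s|y(0)|^2+\int_0^\infty|y|^2\,dt$ and $|y|^2\le C\Eb$. Since $(1+s)m(s)$ is integrable, Lemma~\ref{lem:integrated} yields
\[
 \int_0^\infty\|U(t)-(0,0,\mathcal T(t)z_0)\|^2\,dt\le C.
\]
The functions $\rho(t)=\|U(t)\|$ and $\rho_0(t)=\sqrt\gamma\,\|\mathcal T(t)z_0\|_{\Ms}$ are nonincreasing. By the last bound, every interval of length $\ell$ contains a time at which they differ by at most $C\ell^{-1/2}$. Hence
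\[
 \rho(t)\ge\rho_0(t+\ell)-C\ell^{-1/2}\quad(t\ge0),\qquad
 \rho(t)\le\rho_0(t-\ell)+C\ell^{-1/2}\quad(t\ge\ell).
\]
Take the supremum over $U_0$, using the density of $D(\A_S)$, and use contractivity for $t<\ell$. We obtain
\[
 \|\mathcal T(t+\ell)\|-C\ell^{-1/2}\le\|e^{t\A_S}\|\le\|\mathcal T((t-\ell)_+)\|+C\ell^{-1/2}.
\]
The choice $\ell=S^{2/3}$ completes the proof.
\end{proof}

\subsection{The Galerkin profile and the exact constants}

The $\mathbb P_1$ transport scheme on a uniform mesh has waves of zero group velocity, a familiar feature of centered schemes \cite{Trefethen}. A packet of such waves stays near $s=S$, where the damping rate $\alpha/(1+s)$ is smallest. This changes the profile.

\begin{theorem}[Profile of the Galerkin semigroup]\label{thm:profile-discrete}
In cases \textup{(U)} and \textup{(A)}, with a uniform history mesh,
\[
 \sup_{t\ge0}\Bigl|\,\|e^{t\A}\|-\exp\Bigl(-\frac{p+1}2\,\frac{t}{1+S}\Bigr)\Bigr|
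 \le C\Bigl(\frac\tau S\Bigr)^{1/2}+C\Bigl(\frac hS\Bigr)^{1/3}.
\]
\end{theorem}

\begin{proof}
Put $\alpha_S=\alpha/(1+S)$.

\emph{Upper bound.} By \eqref{eq:memory}, $\frac d{dt}\|U\|^2\le-2\alpha_S\|U\|^2+2\alpha_S\Eb(U)$. Gronwall's lemma and Lemma~\ref{lem:integrated} give $\|e^{t\A}\|^2\le e^{-2\alpha_St}+C\tau/S$.

\emph{A standing packet.} For the lower bound we may assume that $n=S/h$ is large. Put $l=n^{2/3}$ and fix a two-dimensional subspace of $C_c^\infty((0,1))$. For $\chi$ in this subspace, define $z\in V_h^s$ by its nodal values
\[
 z_j=e^{2\pi ij/3}\chi\Bigl(\frac{n-j}{l}\Bigr),\quad\text{and put}\quad\lambda=-\frac{i\sqrt3}{h}-\alpha_S.
\]
Choose $\chi$ with $\|\chi\|_{L^2}=1$ and $J_Sz=0$. Its derivatives are bounded independently of $S$ and $h$. For large $n$, we have $z_{n-1}=z_n=0$ and $\|z\|_{\Ms}^2\ge c\,m(S)hl$.

Let $\psi_j$ be the hat function at $s_j$. Only $O(l)$ of these functions overlap the support of $z$. They belong to interior nodes and are supported in $[S/2,S]$. For them,
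\begin{align*}
 \int(\lambda z+z')\psi_j\,ds&=\frac{\lambda h}6(z_{j-1}+4z_j+z_{j+1})+\frac12(z_{j+1}-z_{j-1}),\\
 \int(s-s_j)(\lambda z+z')\psi_j\,ds&=\frac{\lambda h^2}{12}(z_{j+1}-z_{j-1})+\frac h6(z_{j+1}-2z_j+z_{j-1}).
\end{align*}
Without the contribution of $\alpha_S$, the first expression has the symbol $i\bigl(\sin\theta-(2+\cos\theta)/\sqrt3\bigr)$. This symbol has a double zero at $\theta=2\pi/3$. Expand $\chi$ by Taylor's formula and use $\alpha_Sh\le C/n$. The two expressions become, respectively,
\[
 -\frac{\alpha_Sh}{2}z_j+O\bigl(l^{-2}+(nl)^{-1}\bigr)\quad\text{and}\quad-\frac h4z_j+O(h/l).
\]
On the support of $\psi_j$, the identity $m'/m=-2\alpha/(1+s)$ gives
\[
 \frac{m(s)}{m(s_j)}=1-2\alpha_S(s-s_j)+O(ln^{-2}).
\]
Also $\int|\lambda z+z'|\psi_j\,ds\le C$. In the weighted integral the two terms in $z_j$ cancel, and
\[
 \Bigl|\int m(\lambda z+z')\psi_j\,ds\Bigr|\le Cm(S)\bigl(l^{-2}+(nl)^{-1}+ln^{-2}\bigr)\le Cm(S)n^{-4/3}.
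\]
Every $\psi\in V_h^s$ satisfies $\|\psi\|_{\Ms}^2\ge c\,m(S)h\sum_j|\psi(s_j)|^2$. By duality,
\[
 \|P_h^m(\lambda z+z')\|_{\Ms}\le Cn^{-4/3}\bigl(m(S)l/h\bigr)^{1/2}\le\frac{Cn^{-1/3}}{S}\|z\|_{\Ms}.
\]

\emph{Lower bound.} Since $J_Sz=0$, the state $U=(0,0,z)$ satisfies $(\lambda-\A)U=(0,0,P_h^m(\lambda z+z'))$. The integral in \eqref{eq:duhamel} is at most $1/\alpha_S\le CS$. Hence $\|e^{t\A}\|\ge e^{-\alpha_St}-Cn^{-1/3}$.
\end{proof}

\begin{corollary}[Exact constants in the optimal rate]\label{cor:constants}
Assume \eqref{eq:structural}, fix $M>1$, and let $y_M>1$ solve $y-1-\log y=2\log M/(p+1)$. For the continuous generator,
\[
 \lim_{S\to\infty}S\omega_S(M)=\frac{p+1}2\,y_M.
\]
For Galerkin generators in case \textup{(U)} or \textup{(A)}, with uniform history meshes, $h/S\to0$ and $\tau/S\to0$,
\[
 \lim_{S\to\infty}S\omega_S(M)=\frac{p+1}2.
\]
\end{corollary}

\begin{proof}
The functions $\Phi_S(\theta)=\|e^{\theta(1+S)\A}\|$ converge uniformly to $\Phi(\theta)=(1-\theta)_+^\alpha$ in the first case and to $\Phi(\theta)=e^{-\alpha\theta}$ in the second. Let $\lambda_*$ be the largest $\lambda$ such that $\Phi(\theta)e^{\lambda\theta}\le M$ for all $\theta\ge0$. In the second case $\lambda_*=\alpha$. In the first case $\lambda_*=\alpha y_M$, because
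\[
 \max_{\theta\ge0}(1-\theta)_+^\alpha e^{\alpha y\theta}=\bigl(e^{y-1}/y\bigr)^\alpha,\quad\text{for }y\ge1.
\]
Pointwise convergence gives $\limsup(1+S)\omega_S(M)\le\lambda_*$.

Let $0<\lambda<\lambda_*$. Then $\Phi(\theta)e^{\lambda\theta}<M$ for all $\theta\ge0$, and $\Phi(\theta_0)e^{\lambda\theta_0}<1$ for some $\theta_0>0$. For large $S$, the function $\Phi_S(\theta)e^{\lambda\theta}$ is therefore at most $M$ on $[0,\theta_0]$ and at most $1$ at $\theta_0$. It is submultiplicative, so it is at most $M$ everywhere. Thus $(1+S)\omega_S(M)\ge\lambda$.
\end{proof}

In the setting of \eqref{eq:known}, $\zeta>0$ is fixed and $h$ is bounded. The second limit then holds for all beam meshes and all uniform history meshes. Since $y_M>1$, refining these meshes does not recover the continuous constant.

\section{Conclusion}

Under the structural conditions alone, the truncated beam decays on the time scale $S$. On fine uniform beam meshes, the Hermite approximation adds a second time $(\zeta+\nu+h_x^2)^{-1}$, which is attained by modes at the upper band edge. When this time and the uniform history step are both $o(S)$, the Galerkin rate has the continuous order but a strictly smaller leading constant. The gap is caused by standing packets of the discrete transport.

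We do not claim that the error exponents in Theorems~\ref{thm:profile-continuous} and~\ref{thm:profile-discrete} are optimal. We also do not decide whether some specially designed nonuniform beam meshes are uniformly stable for $\zeta=\nu=0$.

\appendix
\section{A quasi-uniform mesh with a trapped mode}
\label{app:mesh}

Shortening a single cell makes the tip damping of one mode exponentially weak.

\begin{proposition}\label{prop:trapped}
Assume \eqref{eq:structural} and $\nu=0$. There is $\rho\in(0,1)$, independent of $N$, with the following property. If the first beam cell has length $\rho h_x$ and the other $N-1\ge2$ cells have length $h_x$, then
\[
 \Psi\le\zeta+Ce^{-c/h_x}.
\]
\end{proposition}

\begin{proof}
Let $\beta^2$ be the largest eigenvalue of $a_0$ on $V_{h_x}$, with eigenfunction $q$ and $\|q\|=1$. The Hermite basis function $\phi$ with value one at $x_1$ has $\|\phi''\|^2\ge12(\rho h_x)^{-3}$ and $\|\phi\|^2\le2h_x$. Hence $\beta^2h_x^4\ge6\rho^{-3}$.

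We use a hole-filling argument. Put $E_j=\int_{x_j}^L|q|^2\,dx$. For $1\le j\le N-2$, test the eigenvalue equation with the Hermite function that has the nodal data of $q$ at $x_{j+1},\dots,x_N$ and zero data elsewhere. Inverse inequalities on the cells of length $h_x$ give
\[
 (\beta^2-C_1h_x^{-4})E_{j+1}\le C(\beta^2+h_x^{-4})(E_j-E_{j+1}),
\]
with constants independent of $\rho$. Fix $\rho$ with $6\rho^{-3}\ge2C_1$. Then $E_{j+1}\le C(E_j-E_{j+1})$, so $E_{N-1}\le Ce^{-cN}$.

The state $U=(q/(i\beta),q,0)$ has norm $\sqrt2$, and
\[
 (i\beta-\A)U=\bigl(0,\ \zeta q+g,\ -q(L)P_h^m1\bigr),\quad\text{with}\quad(g,\phi)=d(q,\phi)\ \text{ on }V_{h_x}.
\]
Inverse inequalities on the last cell give $\|g\|+|q(L)|\le Ch_x^{-3}E_{N-1}^{1/2}$. Since $\|P_h^m1\|_{\Ms}\le\sqrt b$ and $N\ge L/h_x$, the estimate follows.
\end{proof}

By \eqref{eq:rate-psi}, the rate on these meshes is exponentially small when $\zeta=0$. When $\zeta\ge e^{-c/h_x}$ and $h\le S/32$, the proposition and \eqref{eq:psi-history} show that the time scale $S+\zeta^{-1}$ of case (A) is attained.

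\end{document}
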